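\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Price of Truth-Telling in Ex Ante Stable School Choice Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

This note shows that ex ante stability and equal treatment of equals (ETE)
are incompatible with truth-telling, even when the designer knows how
students evaluate lotteries. For any continuous and strictly monotone
preferences over lotteries, there is a market with four schools and two
priority classes in which every mechanism with the two properties is
manipulable. If ETE is dropped, every strategy-proof and ex ante stable
mechanism that is defined on all markets and treats unrelated districts
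separately is deterministic. We then ask how far quotas must be relaxed.
Suppose that a $t$-th choice has utility $-(1+\rho )^{t}$ and that schools
have at most $K\geq 3$ priority levels. In the worst case, the expected
excess enrollment per school needed to reconcile the two properties with
truth-telling lies between $1/(8\rho +16)$ and $K/\rho $. The upper bound
comes from a polynomial-time variant of fractional deferred acceptance.

\textbf{JEL classification}: C78, D47, D82

\textbf{Keywords: }School choice lottery, Ex ante stability, Equal treatment
of equals, Incentives, Risk aversion \newpage

\section{Introduction}

Deferred acceptance with uniformly random tie-breaking is strategy-proof and
satisfies equal treatment of equals (ETE). Kesten and \"{U}nver (2015) point
out that it is not ex ante stable: a student may risk missing a school at
which a student of lower priority has a chance. Their mechanisms, fractional
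deferred acceptance (FDA) and its trading version, remove this defect while
keeping ETE. Related constructions are given by He et al. (2018), Han (2024),
Cookson and Shah (2025), and Imamura and Kawase (2026).

Okumura (2026) shows how little these two properties demand. One can take any
stable matching and shuffle the seats among students with identical
preferences and priorities. The result is ex ante stable and satisfies ETE.
Since the initial matching can be chosen by a strategy-proof mechanism, one
may hope that some mechanism with the two properties gives good incentives.

The known negative results leave room for this hope. Most of them impose a
further axiom. Kesten and \"{U}nver (2015) and Han (2024) study incentives
under fairness conditions that, unlike ETE, compare tied students with
different preferences. Aziz and Brandl (2022) and Aziz et al. (2026) require
constrained efficiency. The closest result is that of Martini (2016), who
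shows that ETE, ex ante non-wastefulness and strategy-proofness are
incompatible even without priorities; see also Basteck and Ehlers (2026).
However, strategy-proofness requires truth-telling for all utility functions
at once. In Martini's setting, the probabilistic serial mechanism of
Bogomolnaia and Moulin (2001) is non-wasteful, satisfies ETE, and is truthful
for students who compare lotteries lexicographically (Schulman and Vazirani
2015).

This note shows that, with priorities, ex ante stability rules out
truth-telling for \textit{each} utility function. We obtain three main
results.

First, fix any continuous and strictly monotone preferences over lotteries.
In a sufficiently large market with four schools and two neighborhoods, no ex
ante stable mechanism satisfying ETE is truthful for these preferences
(Theorem 1). Thus, no finite degree of risk aversion, or of risk seeking, is
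enough.

Second, the obstacle is randomization itself. If an ex ante stable mechanism
is defined on all markets, treats unrelated districts separately, and is
strategy-proof even in the lexicographic sense, then it never randomizes
(Theorem 2). This result uses no fairness axiom.

Third, we measure the conflict in seats. Let each school exceed its quota by
$s$ students in expectation. Suppose that a $t$-th choice has utility
$-(1+\rho )^{t}$, so that $\rho $ measures risk aversion. If $s\leq 1/(8\rho
+16)$, the impossibility persists, either with three priority levels or with
a single pair of tied students (Theorem 3). If $s\geq K/\rho $ and there are
at most $K$ priority levels, a variant of FDA is ex ante stable, satisfies ETE
and is exactly truthful, however many students and schools there are
(Theorem 4). For fixed $K\geq 3$ and $\rho \geq 1$, the price of
truth-telling is therefore of order $1/\rho $ seats per school. For students
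who care only about their worst possible school, FDA itself is truthful
(Proposition 2).

\section{Model}

We follow Kesten and \"{U}nver (2015) and Okumura (2026). A \textbf{market}
$(I,C,q,\succsim )$ consists of finite sets of students and schools, a
positive integer quota $q_{c}$ for each school, and a weak priority order
$\succsim _{c}$ over $I$ for each school. We assume $\sum_{c}q_{c}\geq |I|$.
The indifference classes of $\succsim _{c}$ are the \textbf{priority levels}
of $c$. A \textbf{problem} is a market together with a profile
$P=(P_{i})_{i\in I}$ of strict rankings of $C$.

A \textbf{lottery} is a probability distribution over maps from $I$ to $C$.
Given a lottery, let $x_{ic}$ be the probability that $i$ is assigned to $c$,
let $x_{i}=(x_{ic})_{c\in C}$, and let $e_{c}=\sum_{i}x_{ic}$ be the expected
enrollment of $c$. For $s\geq 0$, a lottery is $s$\textbf{-feasible} if
$e_{c}\leq q_{c}+s$ for all $c$. It is \textbf{feasible} if it is
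$0$-feasible.

All properties below depend only on the matrix $x$. Every nonnegative matrix
whose rows sum to one is induced by a lottery in which each school $c$ always
enrolls $\lfloor e_{c}\rfloor $ or $\lceil e_{c}\rceil $ students (Budish et
al. 2013). Hence a feasible lottery can be run within the quotas. For $s\leq
1$, an $s$-feasible lottery can be run so that each school admits at most one
extra student, and does so with probability at most $s$.

Student $i$ \textbf{desires} $c$ if $x_{ic^{\prime }}>0$ for some $c^{\prime
}$ with $cP_{i}c^{\prime }$. A lottery is \textbf{ex ante stable} if,
whenever $i$ desires $c$,
\begin{equation*}
x_{jc}=0\text{ for all }j\text{ with }i\succ _{c}j,\quad \text{and}\quad
e_{c}\geq q_{c}.
\end{equation*}
The first condition excludes ex ante justified envy, and the second excludes
waste.\footnote{Kesten and \"{U}nver (2015) and Okumura (2026) state only the
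first condition. For feasible lotteries, the second is automatic when
$\sum_{c}q_{c}=|I|$, as Kesten and \"{U}nver assume. To carry Examples 1 and
2 below into that setting, add $\sum_{c}q_{c}-|I|$ students with fixed
preferences in a new lowest priority level at every school. A feasible lottery
without ex ante justified envy in the enlarged market restricts to an ex ante
stable lottery in the original one.} A lottery satisfies \textbf{ETE} if
$x_{i}=x_{j}$ whenever $P_{i}=P_{j}$ and $i\sim _{c}j$ for all $c$. A
\textbf{mechanism} for a market selects a lottery for each $P$. It has one of
these properties if all the lotteries it selects do.

Student $i$ with ranking $P_{i}$ compares distributions over $C$ by a
real-valued \textbf{evaluation} $V_{i}(\cdot ;P_{i})$. An evaluation is
\textbf{regular} if it is continuous and strictly increasing with respect to
first-order stochastic dominance under $P_{i}$. Expected utility is the
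leading case. There we write $u_{1}>u_{2}>\cdots >u_{|C|}$ for the utilities
of the first choice, the second choice, and so on. These numbers may depend
on $i$ and $P_{i}$.

A mechanism is \textbf{truthful} for given evaluations if, for all $P$, $i$
and $P_{i}^{\prime }$,
\begin{equation*}
V_{i}(x_{i};P_{i})\geq V_{i}(x_{i}^{\prime };P_{i}),
\end{equation*}
where $x$ and $x^{\prime }$ are its outcomes at $P$ and $(P_{i}^{\prime
},P_{-i})$. The mechanism may be tailored to the evaluations. By contrast, a
mechanism is \textbf{strategy-proof} if it is truthful for all expected
utility evaluations.

Our examples contain a \textbf{safe school} $d$ with $q_{d}\geq |I|$. We say
that $i$ \textbf{lists} $c$ if $cP_{i}d$, and we describe a ranking by its
listed schools in descending order. The order of the unlisted schools is
fixed, and is the same for equal lists. We use the following facts
repeatedly.

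\begin{lemma}
Consider an ex ante stable lottery in a market with a safe school $d$.

\begin{enumerate}
\item Each student is assigned only to $d$ or to schools that she lists.

\item If $i$ lists $c$ and $i\succ _{c}j$ for every other student $j$ who
lists $c$, then $i$ does not desire $c$.
\end{enumerate}
\end{lemma}

\textbf{Proof. }If $i$ desires $d$, then $x_{id}<1$ and $e_{d}<|I|\leq q_{d}$,
a contradiction. This proves part 1. In part 2, if $i$ desires $c$, then no
other student is assigned to $c$. Thus $e_{c}=x_{ic}<1\leq q_{c}$, again a
contradiction. \textbf{Q.E.D.}

\section{Fixed quotas}

In this section, all lotteries are feasible. We first show that an
arbitrarily small probability for one student can cost another student her
first choice with certainty.

\begin{lemma}
Suppose that a market has a safe school $d$, schools $b$ and $c$ with
$q_{b}=q_{c}=1$, and students $i$, $k$ and $l$ with
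\begin{equation*}
i\succ _{c}k,\quad l\succ _{c}k,\quad k\succ _{b}l.
\end{equation*}
Suppose that $l$ lists $(b,c)$, that $i$ ranks $c$ immediately above $d$ and
does not list $b$, and that no student other than $i$, $k$ and $l$ lists $b$
or $c$. Take a feasible ex ante stable lottery, and let $\alpha
=x_{ic}+x_{id}$.

\begin{enumerate}
\item If $k$ lists $(c)$, then $x_{ic}=\alpha $, $x_{kc}=1-\alpha $ and
$x_{kd}=\alpha $.

\item If $k$ lists $(c,b)$ and $\alpha >0$, then $x_{kb}=1$.
\end{enumerate}
\end{lemma}

\textbf{Proof. }In the first case, only $l$ lists $b$, so $x_{lb}=1$ by Lemma
1. If $i$ desired $c$, we would have $x_{kc}=0$ and $e_{c}=x_{ic}<1$. Hence
$x_{ic}=\alpha $, and feasibility gives $x_{kc}\leq 1-\alpha $. If this
inequality were strict, $k$ would desire $c$ while $e_{c}<1$. Thus
$x_{kc}=1-\alpha $ and $x_{kd}=\alpha $.

In the second case, $k$ does not desire $b$ by Lemma 1, so $x_{kc}+x_{kb}=1$.
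Suppose that $x_{kc}>0$. Then neither $i$ nor $l$ desires $c$, so
$x_{ic}=\alpha $ and $x_{lb}+x_{lc}=1$. It follows that $e_{b}+e_{c}=2+\alpha
>2$, which is not feasible. \textbf{Q.E.D.}\newline

The lemma describes a rejection cycle. After losing a share of $c$, student
$k$ takes a share of $b$ from $l$, who then takes more of $c$ from $k$. Such
cycles are familiar from the manipulations of agents with several partners
(Roth 1985). Here the cycle is forced by ex ante stability, whatever the
mechanism. A mechanism can still avoid it by making $\alpha $ depend on the
report of $k$. The next market removes this freedom.

\subsubsection*{Example 1}

For $n\geq 2$, let $I=\{1,\ldots ,n,l,k\}$ and $C=\{a,b,c,d\}$, with
$q_{a}=n-1$, $q_{b}=q_{c}=1$ and $q_{d}=n+2$. Students $1,\ldots ,n,l$ live
in one neighborhood and are tied at every school. Student $k$ lives in
another. School $c$ gives priority to the first neighborhood and school $b$
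to the second. Schools $a$ and $d$ may compare the two neighborhoods in any
way.

\begin{theorem}
Fix regular evaluations over the schools $a,b,c,d$ for students $1$ and $k$.
For all sufficiently large $n$, no mechanism for the market of Example 1 is
feasible, ex ante stable and truthful and satisfies ETE.
\end{theorem}

\textbf{Proof. }We first choose $n$. By regularity, there is $\varepsilon \in
(0,1)$ such that $k$, with the true list $(c,b)$, strictly prefers the
distribution $(1-\alpha )c+\alpha d$ to a sure seat at $b$ for all $\alpha
\leq \varepsilon $. Likewise, for all large $n$, student $1$, with the true
list $(a,c)$, strictly prefers
\begin{equation}
\left( 1-\tfrac{1}{n}\right) a+\tfrac{1}{n}d  \label{pool}
\end{equation}
to $(1-\varepsilon )a+\varepsilon c$. Fix such an $n$, and suppose that a
mechanism has the four properties. Throughout, students $2,\ldots ,n$ list
$(a)$, student $l$ lists $(b,c)$, and student $k$ lists $(c)$ or $(c,b)$.

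Suppose that student $1$ lists $(a)$. Some student desires $a$, so
$e_{a}=n-1$. By ETE, student $1$ receives (\ref{pool}) under either report of
$k$.

Now let student $1$ list $(a,c)$. Let $\alpha _{S}$ and $\alpha _{L}$ be her
probabilities of missing $a$ when $k$ lists $(c)$ and $(c,b)$, respectively.
Lemma 2 applies with $i=1$.

First, $\alpha _{L}>0$. Otherwise, when her true list is $(a)$, student $1$
could exchange (\ref{pool}) for a sure seat at $a$ by reporting $(a,c)$.

Second, $\alpha _{S}<\varepsilon $. Indeed, by Lemma 2, student $1$ receives
$(1-\alpha _{S})a+\alpha _{S}c$ when $k$ lists $(c)$. If $\alpha _{S}\geq
\varepsilon $, then with the true list $(a,c)$ she would gain by reporting
$(a)$ and receiving (\ref{pool}).

Finally, let the true list of $k$ be $(c,b)$. By Lemma 2, truth-telling gives
her $b$ with certainty, whereas reporting $(c)$ gives her $(1-\alpha
_{S})c+\alpha _{S}d$. She strictly prefers the latter, a contradiction.
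\textbf{Q.E.D.}\newline

Theorem 1 also covers mechanisms that elicit cardinal utilities and treat
equally the students who have the same priorities and utilities. It suffices
to restrict such a mechanism to one utility function for each ranking.

Next, we drop ETE and ask whether a mechanism can randomize at all. Consider
mechanisms defined on all markets. Suppose that new students and schools are
added to a problem, leaving the old quotas and the comparisons among old
students and old schools unchanged. We call the addition an \textbf{unrelated
district} if the new schools have enough seats for the new students, each old
student prefers all old schools to all new schools, and each new student
prefers all new schools to all old schools. A mechanism is \textbf{separable}
if adding an unrelated district never changes the distribution of an old
student. Deferred acceptance is separable, whether ties are broken by a fixed
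order or uniformly at random.

A mechanism is \textbf{lexicographically strategy-proof} if, whenever a
misreport changes a student's distribution, it lowers the probability of her
most preferred school among those whose probabilities change. Every
strategy-proof mechanism has this property.

\begin{theorem}
Suppose that a mechanism defined on all markets is feasible, ex ante stable,
separable and lexicographically strategy-proof. Then it selects a
deterministic lottery in every problem.
\end{theorem}

\textbf{Proof. }We begin with a standard observation. If two rankings of a
student have the same first $t$ schools in the same order, then they give her
the same probabilities of these schools. Otherwise, consider the first of
these schools whose probability differs. The ranking with the lower
probability would gain lexicographically by reporting the other.

Suppose that in some problem the distribution of student $i$ is not
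degenerate. Let $a$ be her most preferred school with positive probability,
and let $\beta =x_{ia}\in (0,1)$. Add students $k$ and $l$, schools $b$ and
$c$ with one seat each, and a safe school $d$. Student $k$ is below everyone
else at $c$ and above everyone else at $b$. The other new priority
comparisons are arbitrary. Each old student appends $d,b,c$ to the end of her
ranking. The ranking of $l$ begins with $b,c,d$. The ranking of $k$ begins
with either $c,b,d$ or $c,d,b$. In both cases the addition is an unrelated
district, so the distribution of $i$ is unchanged.

Now let $i$ move $c$ and $d$, in this order, to the positions immediately
below $a$. By the observation above, under either report of $k$ she still
receives $a$ with probability $\beta $ and no better school. Thus Lemma 2
applies with $\alpha =1-\beta >0$. If the true list of $k$ is $(c,b)$, then
truth-telling gives her probability zero of her first choice, while reporting
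$(c)$ gives her probability $\beta >0$. This is a contradiction.
\textbf{Q.E.D.}\newline

Deferred acceptance with a fixed tie-breaking order satisfies all the
assumptions of Theorem 2. The added district needs only two priority levels,
so the theorem also holds on the markets with at most $K$ levels, for any
$K\geq 2$.

\section{A single tie}

Example 1 uses a large tie to produce a very small probability. In this
section, we show that under expected utility two tied students are enough,
and that the impossibility survives a relaxation of the quotas. The idea is
to pass the risk of losing the tie along a chain of students. Each of them
tells the truth only if the mechanism rewards her by reducing this risk, and
the rewards eventually use up the whole risk.

\subsubsection*{Example 2}

Fix $N\geq 1$. There are a school $a$, a safe school $d$, and two students
$1$ and $2$ who are tied at every school. In addition, there are two chains
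$h=1,2$. For $j=1,\ldots ,N$, chain $h$ has schools
$b_{j}^{h},c_{j}^{h},f_{j}^{h}$ and students $k_{j}^{h},l_{j}^{h},m_{j}^{h}$.
Every school except $d$ has one seat. We consider the following lists for
students $1$ and $2$:
\begin{equation*}
Q^{1}=(a,c_{1}^{1},c_{1}^{2}),\qquad Q^{2}=(a,c_{1}^{2},c_{1}^{1}).
\end{equation*}
Within chain $h$, we omit the superscript and write $k_{0}=h$ and
$c_{N+1}=d$. Student $k_{j}$ has a long and a short report. The rankings
begin as follows, and each continues with $d$ if $d$ has not yet appeared.

\begin{center}
\begin{tabular}{llll}
$k_{j}$ (long) & $k_{j}$ (short) & $l_{j}$ & $m_{j}$ \\ \hline
$c_{j}$ & $c_{j}$ & $b_{j}$ & $f_{j}$ \\
$b_{j}$ & $c_{j+1}$ & $c_{j}$ & $b_{j}$ \\
$c_{j+1}$ &  & $f_{j}$ &
\end{tabular}
\end{center}

For $j=1,\ldots ,N$, the priorities satisfy
\begin{equation*}
k_{j-1}\succ _{c_{j}}l_{j}\succ _{c_{j}}k_{j},\qquad m_{j}\succ
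_{b_{j}}k_{j}\succ _{b_{j}}l_{j},\qquad l_{j}\succ _{f_{j}}m_{j}.
\end{equation*}
No other comparison is used. In particular, the priorities can be completed
so that each school has at most three levels. They can also be completed so
that students $1$ and $2$ are the only tied pair.\footnote{Small quotas are
not essential. Add to a school any number of seats and equally many students
who rank it first and form a new highest priority level there. Every ex ante
stable lottery assigns these students to that school, and the rest of the
market is unchanged.}

Given a lottery and a chain $h$, let $\beta _{0}=x_{ha}$. For $j\geq 1$, let
$\beta _{j}$ be the probability that $k_{j}$ is assigned to $c_{j}$ or
$b_{j}$.

\begin{lemma}
In Example 2, let students $1$ and $2$ report $Q^{1}$ and $Q^{2}$,
respectively, and let the others report as in the table. Take an $s$-feasible
ex ante stable lottery and a chain $h$. For $j=0,\ldots ,N$, student $k_{j}$
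is assigned to $c_{j+1}$ with probability $1-\beta _{j}$. Moreover, the
following hold for $j=1,\ldots ,N$.

\begin{enumerate}
\item $\beta _{j}\leq \beta _{j-1}+3s$.

\item If $k_{j}$ makes the short report, then $\beta _{j}\geq \beta _{j-1}$.

\item If $k_{j}$ makes the long report and receives $c_{j}$ with positive
probability, then $\beta _{j-1}\geq 1-2s$.
\end{enumerate}
\end{lemma}

\textbf{Proof. }Suppose that student $h$ desires $c_{1}$. Then she also
desires $a$, so $e_{a}+e_{c_{1}}\geq 2$, and only students $1$ and $2$ are
assigned to these two schools. This is impossible, because $h$ is assigned
elsewhere with positive probability. Hence each of the two students is
assigned only to $a$ and to the school $c_{1}$ of her own chain. By Lemma 1,
for $j\geq 1$, student $k_{j}$ does not desire $c_{j+1}$, student $l_{j}$
does not desire $f_{j}$, and student $m_{j}$ does not desire $b_{j}$. This
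proves the first assertion, and also gives
\begin{equation}
e_{b_{j}}+e_{c_{j}}+e_{f_{j}}=(1-\beta _{j-1})+2+\beta _{j}.  \label{count}
\end{equation}
Part 1 follows, since the left side is at most $3+3s$.

For part 2, suppose that $\beta _{j}<\beta _{j-1}$. Then $k_{j}$ desires
$c_{j}$, so $e_{c_{j}}\geq 1$. Students $k_{j-1}$ and $k_{j}$ contribute only
$1-\beta _{j-1}+\beta _{j}<1$ to $e_{c_{j}}$. Thus $l_{j}$ receives $c_{j}$
with positive probability, so she desires $b_{j}$ and $e_{b_{j}}\geq 1$.
Since $k_{j}$ does not list $b_{j}$, student $m_{j}$ receives $b_{j}$ with
positive probability. Hence she desires $f_{j}$ and $e_{f_{j}}\geq 1$. The
left side of (\ref{count}) is then at least $3$, while the right side is less
than $3$.

For part 3, note that $l_{j}$ does not desire $c_{j}$, because $l_{j}\succ
_{c_{j}}k_{j}$. If $k_{j}$ does not desire $b_{j}$, then both students are
assigned only to $b_{j}$ and $c_{j}$, so $2+(1-\beta _{j-1})\leq 2+2s$. If
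$k_{j}$ desires $b_{j}$, then $l_{j}$ is never assigned to $b_{j}$. She then
receives $c_{j}$ with certainty, so $1+(1-\beta _{j-1})\leq 1+s$. In both
cases, $\beta _{j-1}\geq 1-2s$. \textbf{Q.E.D.}

\begin{theorem}
Let $\theta \in (0,1)$, and suppose that students maximize expected utility,
with
\begin{equation*}
u_{1}-u_{2}\geq \theta (u_{1}-u_{3})
\end{equation*}
for every student and ranking. If $N\geq 4/\theta $ and $0\leq s\leq \theta
/8$, then no mechanism for the market of Example 2 is $s$-feasible, ex ante
stable and truthful and satisfies ETE.
\end{theorem}

\textbf{Proof. }Suppose that such a mechanism exists. Start from the profile
of Lemma 3 in which every $k_{j}^{h}$ makes the short report. Only students
$1$ and $2$ are assigned to $a$, and $e_{a}\geq 1$ because both rank it first.
Hence $x_{ha}\geq 1/2$ for some $h$. Fix this chain.

For $t=0,\ldots ,N$, let $P^{t}$ be the profile obtained by switching
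$k_{t+1},\ldots ,k_{N}$ to their long reports. Let $\gamma _{t}$ be the value
of $\beta _{t}$ at $P^{t}$. We show by downward induction that
\begin{equation}
\gamma _{t}\geq \min \left\{ 1-2s,\ \frac{1}{2}+\frac{(N-t)\theta }{8}
\right\} .  \label{growth}
\end{equation}
The initial profile is $P^{N}$, so part 2 of Lemma 3 gives $\gamma _{N}\geq
1/2$.

Suppose that (\ref{growth}) holds for some $t\geq 1$. In particular, $\gamma
_{t}\geq 1/2$. Consider $k_{t}$ at $P^{t-1}$, where her long report is her
true ranking. If she receives $c_{t}$ with positive probability, then $\gamma
_{t-1}\geq 1-2s$ by part 3 of Lemma 3, as required. Otherwise, by part 1, she
receives her second choice with probability at most $\gamma _{t-1}+3s$, and
her third choice with the remaining probability. Her short report leads to
$P^{t}$. There she receives her first choice with probability $\gamma _{t}$,
and her third choice with the remaining probability. Truthfulness implies
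\begin{equation*}
(\gamma _{t-1}+3s)(u_{2}-u_{3})\geq \gamma _{t}(u_{1}-u_{3}).
\end{equation*}
Since $u_{2}-u_{3}\leq (1-\theta )(u_{1}-u_{3})$, we obtain
\begin{equation*}
\gamma _{t-1}\geq (1+\theta )\gamma _{t}-3s\geq \gamma _{t}+\frac{\theta }{2}
-\frac{3\theta }{8}=\gamma _{t}+\frac{\theta }{8}.
\end{equation*}
This proves (\ref{growth}). Since $N\geq 4/\theta $, it follows that
\begin{equation}
1-\gamma _{0}\leq 2s\leq \theta /4.  \label{end}
\end{equation}

Finally, let the true ranking of student $h$ be $Q^{3-h}$, and let the others
report as in $P^{0}$. If she tells the truth, students $1$ and $2$ are equals.
By ETE, she receives $a$ with probability at most $(1+s)/2$, so her expected
utility is at most $u_{1}-\frac{1-s}{2}(u_{1}-u_{2})$. If she reports $Q^{h}$,
she receives $a$ with probability $\gamma _{0}$ and her third choice
otherwise. Truthfulness implies
\begin{equation*}
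(1-\gamma _{0})(u_{1}-u_{3})\geq \frac{1-s}{2}(u_{1}-u_{2}).
\end{equation*}
As $s\leq 1/8$, this gives $1-\gamma _{0}\geq 7\theta /16$, which contradicts
(\ref{end}). \textbf{Q.E.D.}\newline

The smallest version of Example 2, which has eight students, already rules
out approximate strategy-proofness.

\begin{proposition}
Let $N=1$ in Example 2, and let $0\leq s<1/5$. Under every $s$-feasible ex
ante stable mechanism satisfying ETE, there is a profile at which some student
can raise the probability of her first choice by at least $(1-5s)/2$ by
misreporting.
\end{proposition}

\textbf{Proof. }Define $h$, $P^{t}$ and $\gamma _{t}$ as above, so that
$\gamma _{1}\geq 1/2$. If $k_{1}$ never receives $c_{1}$ at $P^{0}$, then her
short report raises its probability by at least $1/2$. Otherwise, $\gamma
_{0}\geq 1-2s$ by Lemma 3. Then student $h$, with the true ranking $Q^{3-h}$,
raises the probability of $a$ by at least $1-2s-(1+s)/2=(1-5s)/2$ by reporting
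$Q^{h}$. \textbf{Q.E.D.}

\section{Flexible quotas}

We now construct a mechanism that matches Theorem 3 up to a constant factor,
for sufficiently risk averse students and a fixed number of priority levels.
It runs FDA, but lets each school grow slightly as its cutoff rises. A student
who lowers cutoffs by misreporting then shrinks those schools, and we show
that she bears the whole loss.\footnote{The cutoff formulation follows Azevedo
and Leshno (2016). The fixed point and counting arguments are of the kind used
by Alkan and Gale (2003) and Hatfield and Milgrom (2005).}

Suppose that each school has at most $K$ priority levels. Represent $\succsim
_{c}$ by scores $\pi _{ic}\in \{1,\ldots ,K\}$, where a higher score means a
higher priority. Given \textbf{cutoffs} $p\in \lbrack 0,K]^{C}$, the
\textbf{allowance} of $i$ at $c$ is
\begin{equation*}
g_{ic}(p)=\min \{1,\max \{0,\pi _{ic}-p_{c}\}\}.
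\end{equation*}
Student $i$ takes her allowances in order of preference until she has one
unit of probability. That is, her \textbf{demand} for $c$ is
\begin{equation*}
x_{ic}(p)=\min \Big\{g_{ic}(p),\ \max \Big\{0,1-\sum_{c^{\prime }:c^{\prime
}P_{i}c}g_{ic^{\prime }}(p)\Big\}\Big\}.
\end{equation*}
Fix $s\geq 0$, let $\sigma =s/K$, and define the excess demand
\begin{equation*}
z_{c}(p)=\sum_{i\in I}x_{ic}(p)-q_{c}-\sigma p_{c}.
\end{equation*}

\begin{lemma}
The following statements hold. They remain true if each $g_{ic}$ is replaced
by any continuous nonincreasing function of $p_{c}$ that takes values in
$[0,1]$ and vanishes at $K$.

\begin{enumerate}
\item For cutoffs $p$ and $p^{\prime }$, let $D=\{c\mid p_{c}^{\prime
}<p_{c}\}$. Then $\sum_{c\in D}x_{ic}(p^{\prime })\geq \sum_{c\in
D}x_{ic}(p)$ for every student $i$.

\item The set $\{p\mid z(p)\leq 0\}$ has a least element $p^{\ast }$.
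Moreover, $z_{c}(p^{\ast })=0$ whenever $p_{c}^{\ast }>0$.
\end{enumerate}
\end{lemma}

\textbf{Proof. }The demand $x_{ic}$ is continuous, nonincreasing in $p_{c}$,
and nondecreasing in the other cutoffs. The total demand of $i$ is $\min
\{1,\sum_{c}g_{ic}(p)\}$, which is nonincreasing in $p$.

For part 1, let $p^{\prime \prime }$ be the componentwise minimum of $p$ and
$p^{\prime }$. From $p$ to $p^{\prime \prime }$, only cutoffs in $D$ fall.
Total demand does not fall and the demand for each school outside $D$ does
not rise, so the demand for $D$ does not fall. From $p^{\prime \prime }$ to
$p^{\prime }$, only cutoffs outside $D$ rise, so again the demand for $D$ does
not fall.

For part 2, the set is compact and contains $(K,\ldots ,K)$. It is closed
under componentwise minima, because $z_{c}$ is nondecreasing in the cutoffs of
the other schools. Thus a minimizer of $\sum_{c}p_{c}$ on the set is its least
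element. If $p_{c}^{\ast }>0$ and $z_{c}(p^{\ast })<0$, we could lower
$p_{c}^{\ast }$ slightly and stay in the set. \textbf{Q.E.D.}\newline

The \textbf{flexible FDA} $\varphi ^{s}$ gives each student her demand at
$p^{\ast }$.

\begin{lemma}
For every $s\geq 0$, $\varphi ^{s}$ is a well-defined mechanism that is
$s$-feasible and ex ante stable and satisfies ETE. For rational $s>0$, its
assignment probabilities can be computed exactly in polynomial time.
\end{lemma}

\textbf{Proof. }Suppose that the total demand of some student at $p^{\ast }$
is less than one. Then all her allowances are less than one, so all cutoffs
are positive. By Lemma 4, total enrollment is at least $\sum_{c}q_{c}\geq |I|$,
a contradiction. Hence each demand is a probability distribution. ETE and
$s$-feasibility are immediate.

If $i$ desires $c$, then $g_{ic}(p^{\ast })<1$, so $p_{c}^{\ast }>\pi
_{ic}-1\geq 0$. Every student of lower priority therefore has allowance zero
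at $c$, and $e_{c}=q_{c}+\sigma p_{c}^{\ast }\geq q_{c}$. This proves ex ante
stability.

To compute $p^{\ast }$ for $s>0$, we maintain a set $B\subseteq C$ and a
polytope on which $z$ is affine. The polytope has a constraint $t_{c}\leq
p_{c}\leq t_{c}+1$ for each school, where $t_{c}\in \{0,\ldots ,K-1\}$. For
each student $i$ and each nonempty initial segment $U$ of $P_{i}$, it also has
one of the constraints
\begin{equation*}
\sum_{c\in U}g_{ic}(p)\geq 1\quad \text{or}\quad \sum_{c\in U}g_{ic}(p)\leq 1.
\end{equation*}
Initially, $B$ is empty, every $t_{c}$ is zero, and all these constraints are
of the first kind. In each round, we maximize $\sum_{c}p_{c}$ over the
polytope, subject to $z_{c}(p)\geq 0$ for $c\in B$ and $p_{c}=0$ for $c\notin
B$. This is a linear program, and $p=0$ is feasible in the first round. Let
$p$ be an optimal solution. If $z(p)\leq 0$, we stop.

Otherwise, take $c$ with $z_{c}(p)>0$, and note that $p_{c}<K$. If $c\notin
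B$, add it to $B$. If $c\in B$, a small increase in $p_{c}$ keeps $z$
nonnegative on $B$, so by optimality it must leave the polytope. Thus either
$p_{c}=t_{c}+1$, and we raise $t_{c}$ by one, or a constraint of the first
kind is tight, and we reverse it. In each case, $p$ is feasible for the next
program. There are at most $|C|(K+|I|)$ updates, and each program has
polynomial size.

When we stop, $p^{\ast }\leq p$, and $z_{c}(p)=0$ whenever $p_{c}>0$. Let
$D=\{c\mid p_{c}^{\ast }<p_{c}\}$. Part 1 of Lemma 4 gives
\begin{equation*}
0\geq \sum_{c\in D}z_{c}(p^{\ast })\geq \sigma \sum_{c\in
D}(p_{c}-p_{c}^{\ast }).
\end{equation*}
Hence $D$ is empty and $p=p^{\ast }$. \textbf{Q.E.D.}\newline

For $\rho >0$, we call utilities $\rho $\textbf{-cautious} if
\begin{equation*}
u_{t}-u_{t+1}\geq \rho (u_{1}-u_{t})\quad \text{for }t=1,\ldots ,|C|-1.
\end{equation*}
That is, dropping one more rank costs at least $\rho $ times the loss already
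incurred.\footnote{This restriction is similar in spirit to the one behind the
partial strategy-proofness of Mennle and Seuken (2021). Theirs makes the
differences near the top of the ranking large, whereas this one makes the
differences near the bottom large.}

\begin{theorem}
Consider any market with at most $K$ priority levels at each school. If
$s\geq K/\rho $, then $\varphi ^{s}$ is truthful for all expected utility
evaluations with $\rho $-cautious utilities.
\end{theorem}

\textbf{Proof. }Fix a profile, a student $i$ and a misreport. Let $p$ and $x$
be the cutoffs and her distribution under truth-telling. Let $p^{\prime }$ and
$y$ be those under the misreport. For $S\subseteq C$, write $x(S)$ and $y(S)$
for the probabilities of $S$. Define
\begin{equation*}
D=\{c\mid p_{c}^{\prime }<p_{c}\},\qquad \Delta =\sum_{c\in
D}(p_{c}-p_{c}^{\prime }).
\end{equation*}

First, we bound her loss. Every $c\in D$ has $p_{c}>0$. Its enrollment is
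therefore $q_{c}+\sigma p_{c}$ under truth-telling, and at most $q_{c}+\sigma
p_{c}^{\prime }$ under the misreport. By Lemma 4, the other students' demand
for $D$ does not fall. Hence
\begin{equation}
y(D)\leq x(D)-\sigma \Delta .  \label{loss}
\end{equation}

Second, we bound her gain. Let $w$ be her worst school in the support of $x$,
and let $U=\{c\mid cP_{i}w\}$. Under truth-telling, she takes her whole
allowance at every school in $U$. Allowances do not depend on her ranking
except through the cutoffs, so
\begin{equation}
y(\{c\})\leq g_{ic}(p^{\prime })\leq x(\{c\})+\max \{0,p_{c}-p_{c}^{\prime
}\}\quad \text{for all }c\in U.  \label{gain}
\end{equation}
Let $T_{r}$ be the set of her $r$ best schools. By (\ref{gain}),
$y(T_{r})-x(T_{r})\leq \Delta $ if $T_{r}\subseteq U$. Otherwise $x(T_{r})=1$,
so $y(T_{r})-x(T_{r})\leq 0$. The change in her expected utility is
\begin{equation}
\sum_{r=1}^{|C|-1}(u_{r}-u_{r+1})\left( y(T_{r})-x(T_{r})\right) .
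\label{change}
\end{equation}
If $\Delta =0$, this is not positive. Assume that $\Delta >0$.

Let $W=U\cup \{w\}$ if $w\in D$, and let $W=U$ otherwise. In both cases,
$x(D\setminus W)=0$ and $W\setminus D\subseteq U$. By (\ref{loss}) and
(\ref{gain}),
\begin{equation*}
y(W)\leq y(D)+y(W\setminus D)\leq x(D)-\sigma \Delta +x(W\setminus
D)=x(W)-\sigma \Delta .
\end{equation*}
In particular, $W$ is neither empty nor equal to $C$. Thus $W=T_{t}$ for some
$t\in \{1,\ldots ,|C|-1\}$. We have $T_{r}\subseteq U$ for $r<t$, and $w\in
T_{r}$ for $r>t$. Therefore, (\ref{change}) is at most
\begin{equation*}
\Delta (u_{1}-u_{t})-\sigma \Delta (u_{t}-u_{t+1}).
\end{equation*}
This is not positive, because the utilities are $\rho $-cautious and $\sigma
\rho \geq 1$. \textbf{Q.E.D.}\newline

The utilities $u_{t}=-(1+\rho )^{t}$ have constant absolute risk aversion
over ranks. They are $\rho $-cautious, and they satisfy the condition of
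Theorem 3 with $\theta =1/(\rho +2)$. Combining Theorems 3 and 4 with Lemma 5
gives the following result.

\begin{corollary}
Let $K\geq 3$ and $\rho >0$, and suppose that all students maximize expected
utility with $u_{t}=-(1+\rho )^{t}$. Let $s^{\ast }$ be the infimum of those
$s$ for which every market with at most $K$ priority levels has an
$s$-feasible, ex ante stable and truthful mechanism satisfying ETE. Then
\begin{equation*}
\frac{1}{8(\rho +2)}\leq s^{\ast }\leq \frac{K}{\rho }.
\end{equation*}
\end{corollary}

Finally, we consider $s=0$. When $\sum_{c}q_{c}=|I|$, the mechanism $\varphi
^{0}$ is FDA.\footnote{Kesten and \"{U}nver (2015) call an ex ante stable
assignment strongly ex ante stable if $x_{ic}\geq x_{jc}$ whenever $i\sim
_{c}j$ and $i$ desires $c$. They show that the FDA outcome has this property
and ordinally dominates every other feasible assignment that has it. The
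outcome of $\varphi ^{0}$ has the property, since tied students have equal
allowances. Conversely, take a feasible $x$ with the property. Set $p_{c}=0$
if nobody desires $c$. Otherwise, set $p_{c}=\pi _{ic}-x_{ic}$, where $i$ has
the highest priority among those who desire $c$. Every student receives at
most her allowance at each school, with equality at the schools she desires.
Thus $x$ is the demand at $p$ and $p^{\ast }\leq p$, so the outcome of
$\varphi ^{0}$ weakly dominates $x$.} The next result shows that it is
truthful for students who care only about their worst possible school. Thus,
Theorem 1 does not extend to infinite risk aversion.

\begin{proposition}
Under $\varphi ^{0}$, let $w$ be the worst school that a student receives with
positive probability when she tells the truth. Every misreport either gives
her a positive probability of a school worse than $w$, or gives her $w$ with
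at least the same probability.
\end{proposition}

\textbf{Proof. }Define $i$, $p$, $p^{\prime }$, $x$, $y$ and $U$ as in the
proof of Theorem 4, and suppose that $y(U\cup \{w\})=1$. Modify the allowances
of $i$ at the true profile. Keep them on $U$, replace the allowance at $w$ by
its minimum with $y(\{w\})$, and set them to zero below $w$. Let $\hat{p}$ be
the least cutoffs given by Lemma 4 after this change, and let $\hat{x}$ be her
modified demand at $\hat{p}$.

We show that $\hat{x}(C)=1$. Suppose not. Then $\hat{x}$ equals her modified
allowance at every school. Let $D=\{c\mid p_{c}^{\prime }<\hat{p}_{c}\}$. The
argument for (\ref{loss}) gives $y(D)\leq \hat{x}(D)$. For $c\notin D$, the
probability $y(\{c\})$ is at most her modified allowance at $p^{\prime }$,
which is at most her modified allowance at $\hat{p}$. Hence $1=y(C)\leq
\hat{x}(C)<1$, a contradiction.

Since $\hat{x}(C)=1$, her unmodified demand at $\hat{p}$ is also $\hat{x}$.
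Thus $z(\hat{p})\leq 0$ at the true profile, and $p\leq \hat{p}$. It follows
that $x(U)\geq \hat{x}(U)\geq 1-y(\{w\})$; that is, $x(\{w\})\leq y(\{w\})$.
\textbf{Q.E.D.}\newline

Two questions are not settled here. First, the bounds in Corollary 1 do not
determine how $s^{\ast }$ depends on $K$, or how it behaves as $\rho $ tends
to zero. Second, every ranking admits $\rho $-cautious utilities for every
$\rho $. Theorem 4 therefore implies that, for every $s>0$, no misreport under
$\varphi ^{s}$ strictly stochastically dominates truth-telling. We do not know
whether this property, weak strategy-proofness, is compatible with ex ante
stability and ETE in all markets when $s=0$.

\section*{References}

\begin{description}
\item Alkan, A., Gale, D. 2003. Stable Schedule Matching under Revealed
Preference. Journal of Economic Theory 112, 289--306.

\item Azevedo, E.M., Leshno, J.D. 2016. A Supply and Demand Framework for
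Two-Sided Matching Markets. Journal of Political Economy 124, 1235--1268.

\item Aziz, H., Bir\'{o}, P., Cs\'{a}ji, G., Demeulemeester, T. 2026. Smart
Lotteries in School Choice: Ex-ante Pareto-Improvement with Ex-post
Stability. arXiv:2602.10679.

\item Aziz, H., Brandl, F. 2022. The Vigilant Eating Rule: A General Approach
for Probabilistic Economic Design with Constraints. Games and Economic
Behavior 135, 168--187.

\item Basteck, C., Ehlers, L. 2026. Strategy-Proof and Minimally Wasteful
Random Assignment. arXiv:2608.27261.

\item Bogomolnaia, A., Moulin, H. 2001. A New Solution to the Random
Assignment Problem. Journal of Economic Theory 100, 295--328.

\item Budish, E., Che, Y.-K., Kojima, F., Milgrom, P. 2013. Designing Random
Allocation Mechanisms: Theory and Applications. American Economic Review 103,
585--623.

\item Cookson, B., Shah, N. 2025. Fairly Stable Two-Sided Matching with
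Indifferences. Proceedings of the 26th ACM Conference on Economics and
Computation, 1130.

\item Han, X. 2024. A Theory of Fair Random Allocation under Priorities.
Theoretical Economics 19, 1185--1221.

\item Hatfield, J.W., Milgrom, P. 2005. Matching with Contracts. American
Economic Review 95, 913--935.

\item He, Y., Miralles, A., Pycia, M., Yan, J. 2018. A Pseudo-Market Approach
to Allocation with Priorities. American Economic Journal: Microeconomics 10,
272--314.

\item Imamura, K., Kawase, Y. 2026. Stable and Fair Random Allocations in a
Two-Sided Discrete-Concave Market. arXiv:2606.18574.

\item Kesten, O., \"{U}nver, M.U. 2015. A Theory of School-Choice Lotteries.
Theoretical Economics 10, 543--595.

\item Martini, G. 2016. Strategy-Proof and Fair Assignment Is Wasteful. Games
and Economic Behavior 98, 172--179.

\item Mennle, T., Seuken, S. 2021. Partial Strategyproofness: Relaxing
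Strategyproofness for the Random Assignment Problem. Journal of Economic
Theory 191, 105144.

\item Okumura, Y. 2026. A Simple Method for School Choice Lotteries.
arXiv:2605.06721.

\item Roth, A.E. 1985. The College Admissions Problem Is Not Equivalent to the
Marriage Problem. Journal of Economic Theory 36, 277--288.

\item Schulman, L.J., Vazirani, V.V. 2015. Allocation of Divisible Goods under
Lexicographic Preferences. Proceedings of the 35th Conference on Foundations
of Software Technology and Theoretical Computer Science, 543--559.
\end{description}

\end{document}
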